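# Optimal investment with transaction costs, one share at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Guasoni's theorem on the existence of optimal strategies under proportional transaction costs. Prices are positive and quasi-left-continuous, and a local martingale under an equivalent probability stays inside the bid-ask spread by a positive margin. The proof follows the time at which each share is traded, and needs one passage to convex combinations and Fatou's lemma.

Two requirements implicit in the original argument are made explicit: lower semicontinuity of the cost rate along stopping times, and a Fatou property that accommodates the liability. Examples show that neither can be omitted. Applications cover shortfall minimization, and utility maximization with asymptotic elasticity below one and finite value.

**Key words:** transaction costs – quasi-left continuity – stopping times – utility maximization

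**JEL Classification:** G11, G13
**Mathematics Subject Classification (2020):** 91G10, 60G40, 60G07

## 1 Introduction

It has been known since Jouini and Kallal [JK95] that, under transaction costs, arbitrage can be excluded by a martingale that merely stays between the bid and the ask. The quoted price itself need not be a semimartingale. Guasoni [Gua02] showed that optimal investment is still possible in such markets.

In his model an agent with capital $c$ buys $d$ assets at the prices $(1+k^i)X^i$, sells them at $(1-k^i)X^i$, and owes $H$ at time $T$. Given a convex decreasing functional $\rho$, the problem is
$$
\min_{S\in\mathcal A}\ \rho\big(V_T(S)-H\big), \tag{1}
$$
where $V_t(S)$ is the liquidation value of the strategy $S$, and $\mathcal A$ is the set of strategies that keep this value nonnegative. His main result [Gua02, Proposition 4.10] is that the minimum is attained when $X$ is quasi-left-continuous and a strict no-arbitrage condition, called (CAF), holds.

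The difficulty is to pass to the limit in the cash account, since the limiting strategy may trade exactly when prices jump. Guasoni uses weak convergence of measures and a decomposition of the level sets of $X$ along its totally inaccessible jump times. For continuous prices the difficulty disappears, and Chau and Rásonyi [CR19] give a brief argument. For prices with jumps, the standard route is now that of Campi and Schachermayer [CS06], presented concisely in [Sch14, Theorem 3.4] and used in [CzS16, CH22]. It takes convex combinations diagonally at rational times, exhausts the jumps of the limit by stopping times, and takes convex combinations again at those times. It then passes to the limit in Stieltjes integrals with separate left and right jumps. That method also covers predictable price jumps, which are outside the scope of [Gua02] and of this paper.

Here we describe a strategy by the time $\tau(u)$ at which the $u$-th share is bought, and likewise for sales. Along a suitable minimizing sequence these stopping times converge almost surely. A càdlàg quasi-left-continuous process is continuous along any convergent sequence of stopping times. Hence the profit on each share is upper semicontinuous, and Fatou's lemma in $u$ gives both admissibility and optimality of the limit. There is no diagonal procedure, second extraction, weak convergence of measures, or separate continuous case.

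Theorem 4.5 is Guasoni's result, with several assets and random costs. We state two hypotheses that the original proof uses without comment: $k$ is lower semicontinuous along stopping times, and the Fatou property of $\rho$ applies to sequences bounded below by $-H$. The first holds for constant or continuous $k$, and the second follows from the original assumptions when $H$ is bounded above. If either is deleted, the theorem is false. Section 2 also records how we read the original conventions on endpoints, positivity and null sets of times.

The ingredients have earlier sources. The bound on trading volume is Guasoni's, and the selection lemma is due to Delbaen and Schachermayer [DS94]; we prove both. Building an increasing process from limits at rational times is standard, see Kramkov [Kra96]. Viewing such a process as a family of stopping times is classical in singular control [BK97] and in the theory of randomized stopping times. In the latter, the role of quasi-left continuity goes back to Baxter and Chacon [BC77] and Meyer [Mey78]; see also [DMP22]. Our contribution is to apply this view to the liquidation value, written as a minimum of affine functions, so that one almost sure inequality replaces the limiting arguments above.

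Section 2 sets up the market. Section 3 proves compactness of trading times, and Section 4 proves semicontinuity and existence. Section 5 contains the applications and the two counterexamples.

## 2 The market model

Fix $c>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions. Cash has price $1$. The prices $X$ and the cost rates $k$ are $\mathbb R^d$-valued processes, and the ask and bid prices are
$$
A=(1+k)X,\qquad B=(1-k)X .
$$
Products, absolute values and inequalities of vectors are componentwise. A dot denotes the scalar product.

**Assumption 2.1.** For each $i$:

i) $X^i$ is adapted, càdlàg and quasi-left-continuous: almost surely it does not jump at any given predictable time.

ii) $X^i_t>0$ a.s. for each $t$. If $k^i$ can exceed $1$, so that bids can be negative, we require $\inf_t X^i_t>0$ a.s.

iii) $k^i$ is adapted, jointly measurable and strictly positive. Whenever stopping times $\tau_n\le T$ converge a.s. to $\tau$, we have $\liminf_n k^i_{\tau_n}\ge k^i_\tau$ a.s.

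**Remark 2.2.** The semicontinuity in iii) holds if $k$ has lower semicontinuous paths. By Lemma 4.4 it also holds if $k$ is càdlàg and quasi-left-continuous. The semicontinuity estimates in [Gua02] are written for $X$ but are needed for $kX$, which is where regularity of $k$ enters. Pathwise positivity is used there too, and is deduced from positivity of the process $\tilde X$ below. That deduction is available when bids are nonnegative, and we include it in Lemma 3.3.

**Definition 2.3.** A *strategy* is a pair $S=(L,M)$ of $\mathbb R^d$-valued, adapted, left-continuous, increasing processes starting at $0$. They count the shares bought and sold, and $dL$ denotes the measure with $dL([0,t))=L_t$. The wealth at time $t$, when the position is valued at the price $y\in\mathbb R^d$, is
$$
W_t(S,y)=c+\int_{[0,t)}(y-A_s)\cdot dL_s+\int_{[0,t)}(B_s-y)\cdot dM_s\ \in[-\infty,\infty). \tag{2}
$$
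Long positions are closed at the bid and short ones at the ask, so the *liquidation value* is
$$
V_t(S)=\min_{B_t\le y\le A_t}W_t(S,y). \tag{3}
$$
The strategy is *admissible*, written $S\in\mathcal A$, if $V_t(S)\ge0$ a.s. for every $t$.

By (3), $V_t$ is concave. Thus $\mathcal A$ is convex, and it contains $0$.

In [Gua02] a strategy is instead a predictable process $\theta$ of finite variation, with $\theta_{0-}=0$. Let $D\theta$ be the measure with $D\theta([0,t))=\theta_{t-}$. Fees at time $t$ are charged on the trades that have produced $\theta_t$, so the liquidation value is
$$
\begin{aligned}
V_t(\theta)=c&+\int_{[0,t)}(X_t-X_s)\cdot D\theta(ds)+\sum_{0<s\le t}(\theta_s-\theta_{s-})\cdot\Delta X_s\\
&-\int_{[0,t)}k_sX_s\cdot|D\theta|(ds)-k_tX_t\cdot\big(|\theta_t-\theta_{t-}|+|\theta_t|\big).
\end{aligned}\tag{4}
$$
The next proposition serves only to show that the two descriptions give the same problem.

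**Proposition 2.4.** For each such $\theta$ there is a strategy $S$ with $V_t(S)\ge V_t(\theta)$ a.s. for all $t$. Conversely, every strategy $S=(L,M)$ satisfies $V_t(L-M)\ge V_t(S)$.

*Proof.* A predictable set with countable time sections is, up to an evanescent set, a countable union of graphs of predictable times [DM78, IV.117]. This applies to $\{\theta\ne\theta_-\}$, so the sum in (4) vanishes by quasi-left continuity. Moreover, (3) can be written as
$$
V_t(S)=c+\int_{[0,t)}(X_t-X_s)\cdot d(L-M)_s-\int_{[0,t)}k_sX_s\cdot d(L+M)_s-k_tX_t\cdot|L_t-M_t| .
$$
For the first claim, let $(L,M)$ be the Jordan decomposition of $\theta_-$ and use $|\theta_{t-}|\le|\theta_t-\theta_{t-}|+|\theta_t|$. For the second, use $|D(L-M)|\le dL+dM$. ∎

**Remark 2.5.** One may prefer to value the portfolio just after trading at $t$. Then fees in (4) are charged on $[0,t]$, and the last bracket becomes $|\theta_{t+}|$, with $\theta_{T+}=\theta_T$. The problem is unchanged. Indeed, the first claim above still holds by the triangle inequality. Also, the new value equals $V_T(\theta)$ at $T$, and for $t<T$ it is at least $\limsup_nV_{t+1/n}(\theta)$ by Assumption 2.1.

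**Definition 2.6.** Condition **(CAF)** holds if there are a probability $Q\sim P$, a càdlàg $Q$-local martingale $\tilde X$ and a random variable $\delta>0$ such that, almost surely,
$$
|\tilde X^i_t-X^i_t|\le(k^i_t-\delta)X^i_t\qquad\text{for all $i$ and $t$.} \tag{5}
$$

**Remark 2.7.** In [Gua02] the requirement is $|\tilde X-X|\le\gamma X$ with $\delta=\min_i\inf_t(k^i_t-\gamma^i_t)>0$, which gives (5). The bound is stated there $dt\,dP$-a.e. but used at every $t$, since trades can be concentrated on a null set of times.

When $k$ is càdlàg and quasi-left-continuous, the two readings agree. An a.e. bound (5) extends to $[0,T)$ by right continuity, and to $T$ once $\tilde X$ is replaced by the local martingale $\tilde X_0+\int 1_{[0,T)}\,d\tilde X$. For general $k$ the a.e. reading does not even exclude arbitrage: take $X_t=1+t$ on $[0,1]$ and $\tilde X=5/4$, with $k=1/10$ at the endpoints and $k=1/2$ in between.

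## 3 Compactness of trading times

Let $K$ be one of the $2d$ components of a strategy. For $u\ge0$, its $u$-th share is traded at the time
$$
\tau_K(u)=\inf\{t:K_t>u\}\wedge T .
$$
Left continuity gives, for $t\in[0,T]$,
$$
\tau_K(u)<t\iff u<K_t . \tag{6}
$$
Hence $\tau_K(u)$ is a stopping time, and it is jointly measurable in $(u,\omega)$. Also by (6), the image of Lebesgue measure under $\tau_K$ agrees with $dK$ on $[0,T)$. So for Borel functions $f$ bounded above,
$$
\int_{[0,t)}f(s)\,dK_s=\int_0^\infty f(\tau_K(u))\,1_{\{\tau_K(u)<t\}}\,du . \tag{7}
$$

**Proposition 3.1.** Let Assumption 2.1 and (CAF) hold, and let $\mathcal C_1\supset\mathcal C_2\supset\cdots$ be nonempty convex subsets of $\mathcal A$. Then there are $S^n\in\mathcal C_n$ and a strategy $S$ whose corresponding components $K^n$ and $K$ satisfy:

a) $\sup_nK^n_T<\infty$ a.s.;

b) for all but countably many $u$, $\tau_{K^n}(u)\to\tau_K(u)$ a.s.

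We need two lemmas. The first is a form of [DS94, Lemma A1.1], and the use of an exponential in its proof comes from there.

**Lemma 3.2.** Let $\mathcal G_1\supset\mathcal G_2\supset\cdots$ be nonempty convex sets of measurable $[0,\infty)$-valued functions on a finite measure space. Then some sequence $g_n\in\mathcal G_n$ converges a.e. in $[0,\infty]$.

*Proof.* The numbers $s_n=\inf_{g\in\mathcal G_n}\int e^{-2g}$ increase to a finite limit $s$. Choose $g_n\in\mathcal G_n$ with $\int e^{-2g_n}\le s_n+1/n$. For $m\ge n$ we have $(g_n+g_m)/2\in\mathcal G_n$, and therefore
$$
\int\big(e^{-g_n}-e^{-g_m}\big)^2=\int e^{-2g_n}+\int e^{-2g_m}-2\int e^{-(g_n+g_m)}\le s-s_n+\frac2n .
$$
Thus $e^{-g_n}$ is Cauchy in $L^2$, and a subsequence converges a.e. Since the sets decrease, its $j$-th term comes from $\mathcal G_j$. ∎

The second lemma is the volume estimate of [Gua02, Section 3]. Write $\|S_t\|=\sum_i(L^i_t+M^i_t)$.

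**Lemma 3.3.** Under Assumption 2.1 and (CAF), there is a random variable $\eta>0$ such that
$$
E_Q\big[V_T(S)+\eta\|S_T\|\big]\le c\qquad\text{for all }S\in\mathcal A .
$$

*Proof.* Put $\eta=\delta\min_i\inf_tX^i_t$. To see that $\eta>0$, we need only consider assets with $k^i\le1$. For these, (5) gives $\delta X^i\le\tilde X^i\le2X^i$. So $\tilde X^i$ is a nonnegative $Q$-supermartingale with positive terminal value. Its paths are therefore bounded away from zero [DM82, VI.17], and so are those of $X^i$.

Let $\theta=L-M$. Integration by parts in (2) gives
$$
W_t(S,\tilde X_t)=c+\int_0^t\theta_s\cdot d\tilde X_s-\int_{[0,t)}(A_s-\tilde X_s)\cdot dL_s-\int_{[0,t)}(\tilde X_s-B_s)\cdot dM_s . \tag{8}
$$
By (5), all components of $A-\tilde X$ and $\tilde X-B$ are at least $\eta$. Hence (3) yields
$$
0\le V_t(S)+\eta\|S_t\|\le c+\int_0^t\theta_s\cdot d\tilde X_s .
$$
The process $\theta$ is predictable and locally bounded. The right side is thus a nonnegative $Q$-local martingale starting at $c$, and its expectation is at most $c$. ∎

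*Proof of Proposition 3.1.* Let $I=(\mathbb Q\cap[0,T])\cup\{T\}$. View each strategy as a single nonnegative function on $\Omega\times I\times\{1,\dots,2d\}$. Equip this space with $P\otimes\nu$, where $\nu$ is a probability charging every point of $I\times\{1,\dots,2d\}$. Lemma 3.2 gives $S^n\in\mathcal C_n$ such that, a.s., $S^n_q$ converges for all $q\in I$. By Lemma 3.3 and Fatou's lemma, $E_Q[\eta\lim_n\|S^n_T\|]\le c$. So the limits are finite, and a) holds.

For each component set
$$
\ell_q=\lim_nK^n_q,\qquad K_t=\sup\{\ell_q:q\in I,\ q<t\},
$$
with $K_0=0$, and $K=0$ on the exceptional null set. Then $K$ is adapted, increasing and left-continuous. This defines $S$.

All but countably many $u$ satisfy $P(\ell_q=u)=0$ for every $q\in I$. Fix such a $u$, and put $\tau=\tau_K(u)$ and $\tau_n=\tau_{K^n}(u)$. By (6), almost surely the following hold for all $q\in I$:

- If $q>\tau$, then $\ell_q\ge K_q>u$. So eventually $K^n_q>u$, that is, $\tau_n<q$.
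- If $q<\tau$, then $\ell_q\le K_\tau\le u$, and hence $\ell_q<u$. So eventually $K^n_q<u$, which gives $\tau_n\ge q$.

Since $I$ is dense, $\tau_n\to\tau$ a.s. ∎

## 4 Existence of optimal strategies

Let $H$ be a real $\mathcal F_T$-measurable random variable.

**Definition 4.1.** A *risk functional for $H$* is a map $\rho:L^0\to\mathbb R\cup\{+\infty\}$ such that:

i) $\rho$ is convex;

ii) $\rho(Y)\ge\rho(Y')$ whenever $Y\le Y'$ a.s.;

iii) $\rho(Y-H)\le\liminf_n\rho(Y_n-H)$ whenever $Y_n\ge0$ and $Y_n\to Y$ a.s.

**Remark 4.2.** In [Gua02] the Fatou property is assumed for sequences bounded below by a constant, and is applied in the form iii). The former implies the latter when $H$ is bounded above. For unbounded $H$, see Example 5.4.

The main step is the following.

**Proposition 4.3.** Let Assumption 2.1 hold, and let the strategies $S^n$ and $S$ satisfy a) and b) of Proposition 3.1. Then for every $t\in[0,T]$,
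$$
\limsup_nV_t(S^n)\le V_t(S)\quad\text{a.s.}
$$
In particular, $S$ is admissible if all the $S^n$ are.

Quasi-left continuity enters through one classical fact.

**Lemma 4.4.** Let $X$ be adapted, càdlàg and quasi-left-continuous. If stopping times $\tau_n\le T$ converge a.s. to $\tau$, then $X_{\tau_n}\to X_\tau$ a.s.

*Proof.* The stopping times $\sigma_n=\inf_{m\ge n}\tau_m$ increase to $\tau$. Let $G=\{\sigma_n<\tau\text{ for all }n\}$. Outside $G$ we have $\tau_n\ge\tau$ eventually, and right continuity suffices.

The time equal to $\tau$ on $G$ and to $\infty$ elsewhere is predictable. Indeed, it is announced by the times equal to $\sigma_n$ on $\{\sigma_n<\tau\}$ and to $T+n$ elsewhere. So on $G$ the path of $X$ is a.s. continuous at $\tau$. ∎

*Proof of Proposition 4.3.* Fix $t$, and let $y$ attain the minimum in (3) for $S$: take $y^i=B^i_t$ if $L^i_t\ge M^i_t$, and $y^i=A^i_t$ otherwise. Then
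$$
V_t(S)=W_t(S,y),\qquad V_t(S^n)\le W_t(S^n,y).
$$
By (2), $W_t(S,y)-c$ is a sum of $2d$ terms $\int_{[0,t)}(z-Z_s)\,dK_s$, where $(K,Z,z)$ is $(L^i,A^i,y^i)$ or $(M^i,-B^i,-y^i)$. In each case $z\le Z_t$. It suffices to treat one term.

By (7), this term equals $\int_0^\infty f(u)\,du$, where
$$
f(u)=\big(z-Z_{\tau_K(u)}\big)1_{\{\tau_K(u)<t\}}
$$
is the profit on the $u$-th share. Define $f_n$ in the same way from $K^n$, with the same $z$.

Fix $u$ as in b), and put $\tau_n=\tau_{K^n}(u)$ and $\tau=\tau_K(u)$. Since $Z=k^iX^i\pm X^i$, Lemma 4.4 and Assumption 2.1 iii) give $\liminf_nZ_{\tau_n}\ge Z_\tau$ a.s. It follows that $\limsup_nf_n(u)\le f(u)$ a.s.:

- If $\tau<t$, then $\tau_n<t$ eventually, so $\limsup_nf_n(u)\le z-Z_\tau=f(u)$.
- If $\tau=t$, then $\limsup_nf_n(u)\le(z-Z_t)^+=0=f(u)$.
- If $\tau>t$, then $f_n(u)=0=f(u)$ eventually.

By Fubini's theorem, for almost every $\omega$ this inequality holds for almost every $u$. Moreover $-Z\le X^i$, so (6) gives
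$$
f_n(u)\le\Big(|z|+\sup_sX^i_s\Big)1_{\{u<\sup_mK^m_T\}},
$$
and the right side is integrable in $u$ by a). Fatou's lemma now gives $\limsup_n\int f_n\,du\le\int f\,du$ a.s. ∎

**Theorem 4.5.** Let Assumption 2.1 and (CAF) hold, and let $\rho$ be a risk functional for $H$. Then problem (1) has a solution $S=(L,M)$. The process $\theta=L-M$ is optimal among all admissible predictable processes of finite variation.

*Proof.* Let $r$ be the infimum in (1). If $r=+\infty$, the zero strategy is optimal. Otherwise take real numbers $r_n>r$ decreasing to $r$. The sets
$$
\mathcal C_n=\{S\in\mathcal A:\rho(V_T(S)-H)\le r_n\}
$$
are nonempty and decreasing. They are convex because $V_T$ is concave and $\rho$ is convex and decreasing.

Take $S^n\in\mathcal C_n$ and $S$ from Proposition 3.1. By Proposition 4.3, $S\in\mathcal A$, and the nonnegative variables $Y_n=V_T(S^n)\vee V_T(S)$ converge a.s. to $V_T(S)$. Therefore
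$$
\rho(V_T(S)-H)\le\liminf_n\rho(Y_n-H)\le\liminf_n\rho(V_T(S^n)-H)\le r .
$$
The last assertion follows from Proposition 2.4. ∎

## 5 Examples and counterexamples

### 5.1 Utility maximization

Let $U:(0,\infty)\to\mathbb R$ be increasing and concave, with right derivative $U'$, and set $U(0)=U(0+)$. An expectation is taken to be $-\infty$ if the negative part is not integrable.

For unbounded $U$, the functional $-E[U(\cdot)]$ may lack the Fatou property. The asymptotic elasticity condition of Kramkov and Schachermayer [KS99] makes up for this, and we recover [Gua02, Theorem 5.2]. The comparison with midpoints is Schachermayer's idea, used there in a proof by contradiction. Here it supplies an integrable upper bound directly.

**Theorem 5.1.** Let Assumption 2.1 and (CAF) hold. Suppose that $U$ is bounded above or that $\limsup_{x\to\infty}xU'(x)/U(x)<1$. If $v=\sup_{S\in\mathcal A}E[U(V_T(S))]<\infty$, then the supremum is attained.

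*Proof.* We have $v\ge U(c)>-\infty$. Apply Propositions 3.1 and 4.3 to the convex sets $\mathcal C_n=\{S\in\mathcal A:E[U(V_T(S))]\ge v-1/n\}$. We obtain $S^n\in\mathcal C_n$ and $S\in\mathcal A$ such that $Y_n=V_T(S^n)$ and $Y=V_T(S)$ satisfy $\limsup_nU(Y_n)\le U(Y)$ a.s. If $U$ is bounded above, Fatou's lemma concludes.

Otherwise, choose $\alpha\in(0,1)$ and $x_0>0$ such that $U(x)>0$ and $xU'(x)\le\alpha U(x)$ for $x\ge x_0/2$. For $x\ge x_0$, concavity gives
$$
U(x)\le U(x/2)+\tfrac x2U'(x/2)\le(1+\alpha)U(x/2).
$$
Put $\varepsilon=(1-\alpha)/(1+\alpha)$ and, for $n\ge m$,
$$
\Gamma_{nm}=2U\Big(\frac{Y_n+Y_m}2\Big)-U(Y_n)-U(Y_m)\ge0 .
$$
The strategy $(S^n+S^m)/2$ is admissible and $V_T$ is concave, so $E[\Gamma_{nm}]\le2/m$. On $\{Y_n\ge x_0\}$ we have $\Gamma_{nm}\ge\varepsilon U(Y_n)-U(Y_m)$. Hence, almost surely,
$$
U(Y_n)-\Gamma_{nm}/\varepsilon\le U(x_0)+U(Y_m)^+/\varepsilon .
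$$
The right side is integrable and does not depend on $n$. Fatou's lemma in $n$ gives $v-2/(\varepsilon m)\le E[U(Y)]$. Let $m\to\infty$. ∎

### 5.2 Shortfall minimization

**Corollary 5.2.** Let Assumption 2.1 and (CAF) hold, and let $l:[0,\infty)\to[0,\infty)$ be increasing and convex. For any liability $H$, bounded or not, $E[l((V_T(S)-H)^-)]$ attains its minimum over $\mathcal A$.

*Proof.* The map $\rho(Y)=E[l(Y^-)]$ is convex and decreasing. Since $l$ is continuous and nonnegative, Fatou's lemma gives iii) of Definition 4.1. Apply Theorem 4.5. ∎

### 5.3 The two implicit hypotheses

The first example shows that semicontinuity of $k$ cannot be omitted, even for continuous prices and a bounded liability.

**Example 5.3.** Let $T=2$, and let $\Omega=\{+,-\}$ with equal probabilities. The state is revealed at time $1$. Put $X_t=2+2t$ on $[0,1]$. On $[1,2]$, put $X_t=4t$ in state $+$ and $X_t=4$ in state $-$. Let $k_0=3/4$, and $k_t=1/2$ for $t>0$.

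Condition (CAF) holds with $\delta=1/32$ and $Q(+)=1/10$. Take $\tilde X=11/4$ on $[0,1)$, and afterwards $\tilde X=5$ in state $+$ and $\tilde X=5/2$ in state $-$.

Let $c=3$, $H(+)=4$, $H(-)=2$ and $\rho(Y)=E[Y^-]$. Buying one share at time $\varepsilon\in(0,1/2]$ is admissible and gives $V_T=H-3\varepsilon$. So the infimum in (1) is $0$, and a minimizer would satisfy $V_T\ge H$.

Let $R=3$ on $[0,1)$ and $R=H$ on $[1,2]$. Then $B\le R\le A$, with strict inequalities on $[0,1)$. Identity (8) with $R$ in place of $\tilde X$ gives
$$
V_T\le3+\theta_1(H-3)-C,\qquad C=\int_{[0,1)}(A_s-3)\,dL_s+\int_{[0,1)}(3-B_s)\,dM_s,
$$
where $\theta_1$ and $C\ge0$ are deterministic. The inequality $V_T\ge H$ in both states requires $1+C\le\theta_1\le1-C$, so $C=0$ and $\theta_1=1$. But $C=0$ means that there is no trade before time $1$, so $\theta_1=0$. Hence there is no minimizer.

The second example shows that, for unbounded $H$, the Fatou property on sequences bounded below by a constant is not enough.

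**Example 5.4.** Let $X$ be a driftless geometric Brownian motion with $X_0=1$. Let $k=1/2$, $c=1$ and $H=\sqrt{X_T}$. Assumption 2.1 holds, and (CAF) holds with $\tilde X=X$ and $Q=P$. Define
$$
\rho(Y)=\begin{cases}E[(Y+H-1)^-]&\text{if $Y$ is a.s. bounded below by a constant,}\\+\infty&\text{otherwise.}\end{cases}
$$
This functional is convex and decreasing, and it has the Fatou property on sequences bounded below by a constant.

Buying $\varepsilon\in(0,2/3]$ shares at time $0$ gives $V_t=1-3\varepsilon/2+\varepsilon X_t/2\ge0$ for $t>0$. Then $V_T-H$ is bounded below and $\rho(V_T-H)\le3\varepsilon/2$. So the infimum in (1) is $0$.

A minimizer would have $V_T\ge1$, with $V_T-H$ bounded below. Lemma 3.3 gives $E[V_T]\le1$, hence $V_T=1$ a.s. Since $1-H$ is not bounded below, there is no minimizer.
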